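\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\tA{\mathcal A}\def\tB{\mathcal B}\def\tC{\mathcal C}\def\tD{\mathcal D}
\def\tL{\mathcal L}\def\tP{\mathcal P}\def\tR{\mathcal R}\def\tY{\mathcal Y}
\def\mM{\bm M}\def\mX{\bm X}\def\mW{\bm W}\def\mH{\bm H}
\def\Unf{\mathrm{Unfold}}\def\KL{\mathrm{KL}}\def\Span{\mathrm{Span}}

\title{Supervised tensor decomposition at every signal strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In supervised tensor decomposition, an order-$K$ tensor with $N=d^K$ entries is regressed on $p$ features per mode through a coefficient tensor of low rank. Hu, Lee and Wang showed that the maximum likelihood estimator has squared error $O(p/N)$ if the linear predictor and the response variance are uniformly bounded. With Gaussian features, the first condition forces the signal to vanish, and the second excludes Poisson data. We remove both conditions and determine the rates that hold without them. For binary data with signal strength $\beta>0$, the minimax squared angle error of a factor is
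\[
\frac{p}{N\min(\beta,\beta^2)}+\frac{p^2}{d^{2m}}\min\Big(1,\frac{\beta p}{N}\Big),
\]
where $m$ is the order of the irreducible factor of the core that contains the mode. The rate is sharp up to constants when $m=K$ and up to logarithms otherwise. When $m<K$, a stronger signal can make estimation polynomially harder. For Poisson data with $K\ge3$ and $p=o(d)$, the minimax error decays faster than every power of $N$, and we find the exact constant in its exponent. The maximum likelihood estimator attains these rates with no constraint other than the rank.
\end{abstract}

\noindent{\it Keywords:} Tensor regression, Side information, Exponential family, Minimax rate, Phase transition

\section{Introduction}

Binary and count tensors often come with covariates on their modes. A multilayer network, for instance, may record attributes of senders, receivers and layers. Hu, Lee and Wang (2019) proposed a generalized linear model for such data, in which the linear predictor is a low-rank coefficient tensor multiplied by one feature matrix on each mode. Their main result, Theorem 4.1 there, concerns the maximum likelihood estimator (MLE) under a rank constraint and a constraint $\|\Theta\|_\infty\le\alpha$ on the linear predictor. It gives
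\begin{equation}\label{old}
\|\hat\tB-\tB^*\|_F^2\lesssim\frac{r^K+Kpr}{d^K},\qquad
\sin^2\Theta(\mM_k,\hat\mM_k)\lesssim\frac{r^K+Kpr}{\lambda^2d^K}.
\end{equation}
Here $d$ is the side length, $p$ the number of features, $r$ the rank, and $\lambda$ the least mode-wise singular value of the true coefficient $\tB^*$.

The constant hidden in \eqref{old} is $U/L_\alpha^2$, where $U$ is the largest variance in the response family and $L_\alpha$ is the smallest variance over $[-\alpha,\alpha]$. For Poisson responses $U=\infty$. For binary responses $L_\alpha^{-2}\asymp e^{2\alpha}$. With Gaussian features and a fixed nonzero core, $\|\Theta\|_\infty$ grows like $(\log d)^{K/2}$, so for $K\ge3$ the resulting bound tends to infinity.

We study the MLE without the maximum norm constraint and obtain three results.
\begin{enumerate}
\item The rate \eqref{old} holds when only $\|\tB^*\|_F$ is bounded. It extends to unbounded variances at the cost of one logarithm (Theorem~\ref{thm:gen}).
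\item For binary data we find the minimax rate for the factors at every signal strength, and the MLE attains it (Theorems~\ref{thm:up} and~\ref{thm:low}). The $\lambda^{-2}$ law in \eqref{old} ends at constant signal. Up to three further regimes follow, depending on how the core factorizes as a polynomial. The bounds match up to constants for irreducible cores and up to logarithms for the others.
\item For Poisson data of order $K\ge3$, the minimax squared error is
\[
\exp\big\{-(1+o(1))\|\tB^*\|_{\rm sp}(2\log d)^{(K-1)/2}(2\log(d/p))^{1/2}\big\},
\]
and the MLE again attains it (Theorem~\ref{thm:poi}).
\end{enumerate}

Three lines of earlier work bear on these results. The first treats low-rank models with a nonlinear link (Berthet and Baldin, 2020; Wang and Li, 2020; Han, Willett and Zhang, 2022; Cai, Li and Xia, 2023). It obtains the optimal dependence on the dimensions, in several cases with efficient algorithms. As in \eqref{old}, the curvature of the likelihood comes from an entrywise bound on the linear predictor.

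The second line finds the dependence on the signal strength in regression with independent Gaussian covariates. For the logistic link, see Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2024), Chardon, Lerasle and Mourtada (2024), and Chen and Mazumdar (2026). Lerasle and Roche (2026) treat the Poisson model, and Chen, Ding, Xia and Yuan (2025) treat low-rank tensor coefficients. In these papers each response has its own covariate. Here $d^K$ responses share only $Kd$ feature vectors, and this dependence changes the answers.

The third line gives bounds for arbitrary designs. Baraud and Chen (2020) bound the Hellinger risk of $\rho$-estimators in exponential families, and Chardon, Pathak and Zhivotovskiy (2026) bound the logistic likelihood ratio. We prove a bound of this kind as a tool. Such a bound does not by itself control the coefficient or its factors.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:model} describes the model. The results are stated in Section~\ref{sec:est}, compared with earlier ones in Section~\ref{sec:conn}, and proved in Section~\ref{sec:proof}. Section~\ref{sec:disc} lists what remains open.

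\section{Preliminaries}\label{sec:pre}

We identify an order-$j$ tensor $\tA$ with the multilinear form $\tA(x)=\langle\tA,x_1\otimes\cdots\otimes x_j\rangle$. Its gradient in $x_k$ is $\nabla_k\tA(x)$, which does not depend on $x_k$. The spectral norm $\|\tA\|_{\rm sp}$ is the maximum of $\tA(x)$ over unit vectors. In probabilities and expectations, $x$ denotes a tuple of independent standard Gaussian vectors, so that $\E\tA(x)^2=\E\|\nabla_k\tA(x)\|^2=\|\tA\|_F^2$.

The matrix $\Unf_I(\tA)$ has the modes in $I$ as rows and the other modes as columns. We write $\tP(r)$ for the tensors of side $p$ whose single-mode unfoldings all have rank at most $r$, and $\mathbb O(p,r)$ for the $p\times r$ matrices with orthonormal columns. The product along all modes is $\tC\times\{\mM_1,\ldots,\mM_K\}$. The angle distance $\sin\Theta(\mM,\mM')$ is the operator norm of the difference between the projections onto the two column spaces. If the mode-$k$ fibers of $\tA$ and $\tA'$ lie in the spans of $\mM,\mM'\in\mathbb O(p,r)$ respectively, then projecting onto $\Span(\mM')^\perp$ gives
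\begin{equation}\label{angle}
\sigma_r(\Unf_k(\tA))\,\sin\Theta(\mM,\mM')\le\|\tA-\tA'\|_F .
\end{equation}

We use the following standard facts.
\begin{itemize}
\item[(F1)] Any $M\ge v$ real polynomials of degree at most $q$ in $v$ variables have at most $(8eqM/v)^v$ sign patterns in $\{-,0,+\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995). In particular, the sets $\{x:\tD(x)\ge1\}$, $\tD\in\tP(2r)$, have VC dimension $O_K(r^K+Kpr)$.
\item[(F2)] A class of sets of VC dimension at most $V$, $V\ge1$, has $L_2(Q)$ covering numbers at most $(C/\epsilon)^{CV}$ for every probability measure $Q$. Suppose a function class with envelope $H$ obeys this bound at radius $\epsilon\|H\|_{L_2(Q)}$ for every finitely supported $Q$. Then the expected supremum of its centered averages over $d$ independent points is at most $C(V\E H^2/d)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).
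\item[(F3)] For polynomials $P$ of degree at most $q$ in Gaussian variables, all $L_u$ norms with $1\le u<\infty$ are equivalent, with constants free of the dimension. If $P\neq0$, then $\P(|P|\le t\,\E|P|)\le Cqt^{1/q}$ (Carbery and Wright, 2001).
\item[(F4)] The unit-norm tensors of order $K$ in $\tP(r)$ have an $\epsilon$-net of size $(3(K+1)/\epsilon)^{r^K+Kpr}$ (Rauhut, Schneider and Stojanac, 2017).
\item[(F5)] A standard Gaussian $d\times p$ matrix with $p\le d$ has norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$. A square one of size $q$ has $\P(\sigma_{\min}\le t)\le C\sqrt q\,t$ (see Rudelson and Vershynin, 2010).
\end{itemize}

\section{Motivation and model}\label{sec:model}

\subsection{General framework}

We work in the balanced setting of Hu, Lee and Wang (2019). Let $K,d\ge2$ and $r\le p\le d$, and put
\[
N=d^K,\qquad \nu=r^K+Kpr .
\]
The feature matrix $\mX_k\in\R^{d\times p}$ has rows $x_{k,1},\ldots,x_{k,d}$. For $\omega=(i_1,\ldots,i_K)$ we abbreviate $\tB_\omega=\tB(x_{1,i_1},\ldots,x_{K,i_K})$. Given the features, the entries $y_\omega$ of $\tY$ are independent, with densities $\exp\{y\theta_\omega-b(\theta_\omega)\}$ with respect to a fixed measure, where
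\[
\theta_\omega=\tB^*_\omega,\qquad \tB^*=\tC\times\{\mM_1,\ldots,\mM_K\},\qquad \mM_k\in\mathbb O(p,r).
\]
The function $b$ is finite on $\R$ and $b''>0$. A known dispersion $\phi$ is absorbed by replacing $(y,b)$ with $(y/\phi,b/\phi)$. The Bernoulli and Poisson models have $b(\theta)=\log(1+e^\theta)$ and $b(\theta)=e^\theta$. We assume that the core has full rank and set
\[
\beta=\|\tC\|_F,\qquad \lambda=\min_k\sigma_r(\Unf_k(\tC))>0 .
\]

For strong signals one more property of the core matters.

\begin{defn}[Interaction order]
For a nonzero tensor $\tA$ of order at least two, let
\[
\chi(\tA)=\min_I\sigma_2(\Unf_I(\tA))/\|\tA\|_F,
\]
where $I$ ranges over the nonempty proper sets of modes and a missing singular value counts as zero. For a vector, let $\chi=1$. We call $\tA$ \emph{irreducible} if $\chi(\tA)>0$. After a permutation of the modes, $\tC$ is an outer product of irreducible tensors. The \emph{interaction order} $m_k$ is the order of the factor that contains mode $k$. The core is \emph{$\kappa$-regular} if $\lambda\ge\beta/\kappa$ and each of these factors has $\chi\ge1/\kappa$.
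\end{defn}

The polynomial factors of a multilinear form are multilinear forms on disjoint sets of modes. The decomposition above is therefore the prime factorization of $\tC(x)$, and $m_k$ is well defined. Every full-rank core is $\kappa$-regular for some $\kappa$, and rescaling the core does not change $\kappa$.

\subsection{Three examples}

\begin{example}[Bipartite and multilayer networks]\label{ex1}
If $K\in\{2,3\}$ and $r\ge2$, every split of the modes isolates one mode. Hence $\chi(\tC)\ge\lambda/\beta$ and $m_k=K$. For larger $K$ and $r\ge2$, almost every core also has $m_k=K$.
\end{example}

\begin{example}[Multiplicative scores]\label{ex2}
If $r=1$, the linear predictor is a product of one score from each mode, and $m_k=1$.
\end{example}

\begin{example}[Product of two affinities]\label{ex3}
Let $K=4$, and let the linear predictor be a sender--receiver affinity times a place--time affinity, each a bilinear form of rank $r\ge2$. Then $m_k=2$. Such a core can have the same $r$, $\beta$ and $\lambda$ as an irreducible one.
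\end{example}

\section{Estimation}\label{sec:est}

\subsection{Rank-constrained MLE}

The log-likelihood is $\tL(\tB)=\sum_\omega\{y_\omega\tB_\omega-b(\tB_\omega)\}$. We maximize it over $\tP(r)$ with no other constraint. The supremum need not be attained, for instance when binary data are separable. We therefore call $\hat\tB$ an \emph{approximate MLE} if
\[
\hat\tB\in\tP(r)\quad\text{and}\quad\tL(\hat\tB)\ge\tL(\tB^*)-1 .
\]
Every point within one of the supremum qualifies. So does the estimator of Hu, Lee and Wang (2019), whenever $\tB^*$ satisfies their constraint. We let $\hat\mM_k\in\mathbb O(p,r)$ be any matrix whose span contains the mode-$k$ fibers of $\hat\tB$. Our upper bounds hold for all approximate MLEs simultaneously.

\subsection{Statistical accuracy}

\begin{assumption}
We use one of two conditions on the features.
\begin{itemize}
\item[B1.] The features are fixed, and $\|\mX_ku\|_1\ge c_1d\|u\|_2$ and $\|\mX_ku\|_2\le c_2\sqrt d\|u\|_2$ for all $u$ and $k$.
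\item[B1$'$.] The entries of $\mX_1,\ldots,\mX_K$ are independent $N(0,1)$ variables.
\end{itemize}
\end{assumption}

\subsubsection{General exponential families}

\begin{thm}[Rate without a maximum norm constraint]\label{thm:gen}
Under B1 there is $C=C(K,c_1,c_2)$ with the following property. Let $L=\min_{|\theta|\le C(\beta+1)}b''(\theta)$, $U=\sup_\theta b''(\theta)\in(0,\infty]$ and $t>0$. With probability at least $1-e^{-t}$, every approximate MLE satisfies
\[
\|\hat\tB-\tB^*\|_F^2\wedge1\le\frac CN\min\Big\{\frac{U(\nu+t)}{L^2},\ \frac{\nu\log N+t}{L}\Big\},
\qquad
\sin\Theta(\mM_k,\hat\mM_k)\le\frac{\|\hat\tB-\tB^*\|_F}{\lambda}.
\]
Under B1$'$ with $p\le(1-\epsilon)d$, condition B1 holds with $c_1=c_1(\epsilon)$ and $c_2=3$, with probability at least $1-2Ke^{-d/2}$.
\end{thm}

For Gaussian features this recovers \eqref{old}, with the largest entry of the linear predictor replaced by its typical size. The rank may grow with $p$. The constant $L$ still deteriorates as $\beta$ increases, and the next two theorems give the correct dependence on $\beta$.

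\subsubsection{Binary responses}

Define
\begin{equation}\label{rate}
R_m(\beta)=\frac{p}{N(\beta\wedge\beta^2)}+\frac{p^2}{d^{2m}}\Big(1\wedge\frac{\beta p}N\Big)
\asymp\begin{cases}
p/(\beta^2N),&\beta\le1,\\
p/(\beta N),&1\le\beta\le d^m/p,\\
\beta p^3/(Nd^{2m}),&d^m/p\le\beta\le N/p,\\
p^2/d^{2m},&\beta\ge N/p .
\end{cases}
\end{equation}

\begin{thm}[Rate of the MLE at every signal strength]\label{thm:up}
Consider the Bernoulli model under B1$'$ with a $\kappa$-regular core, and let $\delta\in(0,1)$. There is $C=C(K,r,\kappa,\delta)$ such that the following holds whenever $r<p\le d/C$ and $\beta>0$. With probability at least $1-\delta$, every approximate MLE satisfies, for all $k$,
\[
\sin^2\Theta(\mM_k,\hat\mM_k)\le\begin{cases}C\,R_K(\beta),&m_k=K,\\ C\,R_{m_k}(\beta)\log N,&m_k<K.\end{cases}
\]
If the core is irreducible and $\beta\le N/(Cp)$, then also $\|\hat\tB-\tB^*\|_F^2\le C(1\vee\beta)^3p/N$.
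\end{thm}

\begin{thm}[Minimax lower bound for each core]\label{thm:low}
Consider the Bernoulli model under B1$'$ with $r<p\le d$. Fix a $\kappa$-regular core, a mode $k$, and the factors of the other modes. Let $\Lambda=1$ if $m_k=K$, and $\Lambda=(\log N)^{K+1}$ otherwise. There is $c=c(K,r,\kappa)>0$ such that
\[
\inf_{\tilde\mM}\ \sup_{\mM_k\in\mathbb O(p,r)}\P\Big(\sin^2\Theta(\mM_k,\tilde\mM)\ge c\,\frac{R_{m_k}(\beta)\wedge1}{\Lambda}\Big)\ge\frac14 ,
\]
where the infimum is over all estimators based on $\tY$ and the features.
\end{thm}

The lower bound applies to estimators that know the core and the other factors. The MLE matches it knowing only $r$.

The third case of \eqref{rate} increases with $\beta$, and it is present only when $m<K$. The intuition is that the data reduce to the signs of $\theta_\omega$ as $\beta\to\infty$. For a reducible core these signs factorize, and only $d^m$ distinct signs involve $\mM_k$. At moderate $\beta$, the noise makes the $d^{K-m}$ repetitions informative about magnitudes as well.

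We return to the examples. In Example~\ref{ex1}, the squared error decreases to $p^2/N^2$, which is what $N$ independent covariates would give. In Example~\ref{ex2}, up to logarithms, it falls to $p^2/d^{K+1}$ at $\beta=d/p$ and then rises to $p^2/d^2$. In Example~\ref{ex3} it ends at $p^2/d^4$, compared with $p^2/d^8$ for an irreducible core. Thus the quantities in \eqref{old} do not determine the minimax rate.

\subsubsection{Count responses}

\begin{thm}[Exact exponent for Poisson data]\label{thm:poi}
Consider the Poisson model under B1$'$. Fix $K\ge3$, $r$, a full-rank core $\tC_0$, and $\epsilon\in(0,1)$. Let $d\to\infty$ with $r<p=o(d)$, let $\tB_0$ have core $\tC_0$ and arbitrary factors, and put
\[
\mathcal N=\{\tB\in\tP(r):\|\tB-\tB_0\|_F\le1/d\},\qquad
\Gamma=\|\tC_0\|_{\rm sp}(2\log d)^{(K-1)/2}(2\log(d/p))^{1/2}.
\]
Let the loss be $\|\hat\tB-\tB^*\|_F^2$, or $\sin^2\Theta(\mM_k,\hat\mM_k)$ for any one $k$.
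\begin{itemize}
\item[(a)] With probability tending to one, uniformly over $\tB^*\in\mathcal N$, every approximate MLE has loss at most $e^{-(1-\epsilon)\Gamma}$.
\item[(b)] For every estimator there is $\tB^*\in\mathcal N$ at which the loss is at least $e^{-(1+\epsilon)\Gamma}$ with probability at least $1/2-o(1)$.
\end{itemize}
\end{thm}

Since $\Gamma/\log N\to\infty$, the error is smaller than every power of $1/N$. The exponent depends on the core through its spectral norm alone.

\section{Connection to other tensor regression results}\label{sec:conn}

Table~\ref{tab} compares our results with \eqref{old} for Gaussian features and fixed rank.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
Setting&Hu, Lee and Wang (2019)&This paper\\\hline
Bounded variance, $\beta\asymp1$&$p/(L_\alpha^2N)$&$p/N$\\
Unbounded variance, $\beta\asymp1$&not covered&$p\log N/N$\\
Bernoulli, all $\beta$&$e^{2\alpha}p/(\beta^2N)$&$R_m(\beta)$, with lower bound\\
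Poisson, $K\ge3$, fixed core&not covered&$e^{-(1+o(1))\Gamma}$, with lower bound
\end{tabular}
\caption{Squared angle error. Feasibility of the truth requires $\alpha\gtrsim\beta(\log d)^{K/2}$. Logarithms are omitted when $m<K$.}\label{tab}
\end{table}

The closest results on the signal strength are those for logistic regression with $N$ independent Gaussian covariates. Hsu and Mazumdar (2024) found the three regimes of $R_K(\beta)$ in that model, up to logarithms. Chardon, Lerasle and Mourtada (2024) removed the logarithms for the MLE when $\beta\lesssim N/p$. Theorem~\ref{thm:up} shows that this curve persists under a product design if the core is irreducible, and Theorem~\ref{thm:low} shows that it fails for every other core. We are not aware of earlier results that contain the increasing regime of \eqref{rate}, the dependence on $m$, or the exponent $\Gamma$.

From that literature we take the idea of drawing curvature from observations near the decision boundary. Proposition~\ref{prop:band} below is a product-design analogue of the two-dimensional margin condition of Chardon, Lerasle and Mourtada (2024). Here the boundary is a singular algebraic hypersurface, and the observations near it form a sparse, dependent subset of a grid.

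\section{Proofs}\label{sec:proof}

Constants $c,C$ may change from line to line, and depend only on the parameters named in the statement being proved. Put $\hat\Delta=\hat\tB-\tB^*\in\tP(2r)$ and
\begin{align*}
F(\Delta)&=\tL(\tB^*+\Delta)-\tL(\tB^*),&
\KL(\Delta)&=\sum_\omega\{b(\theta_\omega+\Delta_\omega)-b(\theta_\omega)-b'(\theta_\omega)\Delta_\omega\},\\
Z(\Delta)&=\sum_\omega\{y_\omega-b'(\theta_\omega)\}\Delta_\omega,&
\rho(\Delta)&=\sum_\omega\{\tfrac12b(\theta_\omega)+\tfrac12b(\theta_\omega+\Delta_\omega)-b(\theta_\omega+\tfrac12\Delta_\omega)\}.
\end{align*}
Then $F=Z-\KL$ is concave and $F(0)=0$, so $F(t\hat\Delta)\ge-1$ for all $t\in[0,1]$. Direct calculation gives
\begin{equation}\label{ident}
\rho(\Delta)=F(\Delta/2)-F(\Delta)/2\le\KL(\Delta)/2,\qquad \E[e^{F(\Delta)/2}\mid\mX]=e^{-\rho(\Delta)},
\end{equation}
where $\mX$ stands for all the features. Each summand $\rho_\omega$ of $\rho$ increases as $\Delta_\omega$ moves away from zero. Hence
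\begin{equation}\label{entry}
\rho_\omega\ge\tfrac18(\Delta_\omega^2\wedge1)\min_{|\theta-\theta_\omega|\le1}b''(\theta).
\end{equation}

We need three propositions, which are proved in Section~\ref{sec:aux}.

\begin{prop}[Divergence bound]\label{prop:lr}
For any fixed features, any $\tB^*\in\tP(r)$ and $t>0$, with probability at least $1-e^{-t}$ every approximate MLE satisfies $\rho(\hat\Delta)\le C_K(\nu\log N+t)$.
\end{prop}

In the next two statements, $\tA\in\tP(r)$ has order $m\in\{1,\ldots,K\}$, unit norm, and $\chi(\tA)\ge1/\kappa$.

\begin{prop}[Mass near the boundary]\label{prop:mass}
For all $\beta>0$ and all $\tD$ of order $m$ with $\|\tD\|_F\le1$,
\[
\E\big[(1+|\tD(x)|)^6(1+\beta|\tA(x)|)^{-2}\big]\le C(K,r,\kappa)/\beta .
\]
\end{prop}

\begin{prop}[Entries near the boundary]\label{prop:band}
Assume B1$'$. Let $\tau\in(0,1]$ and $S_\tau=\{\omega\in[d]^m:\tau/2\le\tA_\omega\le\tau\}$. There are $c_0,C_0$, depending on $K,r,\kappa,\delta$, such that for $r<p\le d/C_0$ each of the following holds with probability at least $1-\delta$.
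\begin{itemize}
\item[(a)] If $\tau\ge C_0/d^m$, then $|S_\tau|\ge c_0d^m\tau$.
\item[(b)] If $\tau\ge C_0p/d^m$, then $|\{\omega\in S_\tau:\tD_\omega\ge1\}|\ge c_0d^m\tau$ for all unit-norm $\tD\in\tP(2r)$ orthogonal to $\tA$.
\end{itemize}
\end{prop}

\subsection{Proof of Theorem~\ref{thm:gen}}

Condition B1 implies that every tensor $\Delta$ satisfies
\begin{equation}\label{l1l2}
\sum_\omega|\Delta_\omega|\ge c_1^KN\|\Delta\|_F,\qquad \sum_\omega\Delta_\omega^2\le c_2^{2K}N\|\Delta\|_F^2 .
\end{equation}
The second inequality is immediate. For the first, induction on $K$ and Minkowski's inequality give
\[
\sum_\omega|\Delta_\omega|\ge(c_1d)^{K-1}\sum_i\|\Delta\times_1x_{1,i}^T\|_F\ge(c_1d)^{K-1}\Big(\sum_u\|\mX_1u\|_1^2\Big)^{1/2}\ge(c_1d)^K\|\Delta\|_F,
\]
where $u$ ranges over the mode-1 fibers of $\Delta$.

By \eqref{l1l2} and the Paley--Zygmund inequality, a fraction at least $\pi_0=(c_1/c_2)^{2K}/4$ of the entries have $|\Delta_\omega|\ge c_1^K\|\Delta\|_F/2$. By Markov's inequality, a fraction at most $\pi_0/2$ have $|\theta_\omega|>C\beta$. So \eqref{entry} gives
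\begin{equation}\label{curv0}
\rho(\Delta)\ge cLN(\|\Delta\|_F^2\wedge1).
\end{equation}
With Proposition~\ref{prop:lr}, this proves the bound by the second term of the minimum.

If $U<\infty$, the residuals satisfy $\E e^{s(y_\omega-b'(\theta_\omega))}\le e^{Us^2/2}$. Dudley's tail bound, (F4) and \eqref{l1l2} then give, with probability at least $1-e^{-t}$,
\begin{equation}\label{score}
|Z(\Delta)|\le C\sqrt{UN(\nu+t)}\,\|\Delta\|_F\quad\text{for all }\Delta\in\tP(2r).
\end{equation}
This is the noise bound used by Hu, Lee and Wang (2019). Rescale $\hat\Delta$ to have norm $u=\|\hat\Delta\|_F\wedge1$. By \eqref{ident} and \eqref{curv0}, $-1\le C\sqrt{UN(\nu+t)}\,u-cLNu^2$. Since $L\le U$, the bound by the first term follows. The angle bound is \eqref{angle}.

The last assertion is Kashin's (1977) theorem, whose proof we recall. For a fixed unit vector $u$, the volume of the $\ell_1$ ball gives $\P(\|\mX_ku\|_1\le2c_1d)\le(5c_1)^d$. Take a $(c_1/3)$-net of the sphere with at most $(9/c_1)^p$ points. For small $c_1(\epsilon)$, the union bound over the net is at most $e^{-d/2}$. When $\|\mX_k\|\le3\sqrt d$, passing from the net to the sphere costs at most $c_1d$. \qed

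\subsection{Proof of Theorem~\ref{thm:up}}

We intersect a bounded number of events, each with failure probability a small multiple of $\delta$. For any fixed $\beta_0$, Theorem~\ref{thm:gen} covers $\beta\le\beta_0$. So we assume $\beta\ge1$.

The event in Proposition~\ref{prop:band}(b) has two consequences. Let $\tD$ be as in that statement, $a\in\R$ and $s\ge0$. If $s\ge a\tau$, then $a\tA_\omega+s\tD_\omega\le0$ at every $\omega\in S_\tau$ with $\tD_\omega\le-1$. Therefore
\begin{equation}\label{sign}
|\{\omega\in S_\tau:a\tA_\omega+s\tD_\omega\le0\}|<c_0d^m\tau\quad\Longrightarrow\quad s<a\tau .
\end{equation}
Next, suppose that the true predictors on $[d]^m$ are $\beta'\tA_\omega$, with $2^{-K}\le\beta'\tau\le1$, and let $\Delta=a\beta'\tA+s\tD$. Apply (b) to $\tD$ if $a\ge0$ and to $-\tD$ otherwise. The entries obtained have true predictor in $[0,1]$ and $|\Delta_\omega|\ge2^{-K-1}|a|+s$. By \eqref{entry},
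\begin{equation}\label{curv}
\sum_{\omega\in[d]^m}\rho_\omega\ge cd^m\tau\,\{(a^2+s^2)\wedge1\}.
\end{equation}

\subsubsection*{Irreducible cores}

Let $\tA=\tB^*/\beta$ and $n=N/\beta$. Assume $\beta\ge\beta_0$, where $\beta_0$ is chosen in Step 3. Write any tensor as $\Delta=a\tB^*+s\tD$, with $s\ge0$ and $\tD$ of unit norm and orthogonal to $\tA$. Define the Euclidean norm $|\Delta|_*=(a^2+s^2)^{1/2}$, which is at most $\|\Delta\|_F$.

\medskip\noindent\emph{Step 1: a first bound on the direction.}
The entropy of a Bernoulli variable with logit $\theta$ is at most $C(1+|\theta|)^{-2}$. By Proposition~\ref{prop:mass} and Markov's inequality, $-\tL(\tB^*)\le Cn$. Hence $-\tL(\hat\tB)\le Cn+1$.

At an entry with $\theta_\omega>0\ge\hat\tB_\omega$, one of the two models gives the observed response probability at most $1/2$. There are therefore at most $C(n+1)$ such entries. Write $\hat\Delta=a\tB^*+s\tD$, and apply \eqref{sign} to $\hat\tB$ with $\tau=C_1\max(1/\beta,p/N)$ for a large constant $C_1$. We have $\tau\le1$ if $\beta_0$ and $d/p$ are large. This yields
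\begin{equation}\label{first}
0\le s<(1+a)\beta\tau .
\end{equation}
Applying \eqref{angle} to $\tB^*$ and $\hat\tB/(1+a)$ gives
\begin{equation}\label{ang2}
\sin\Theta(\mM_k,\hat\mM_k)\le\frac{\kappa s}{(1+a)\beta}\le\kappa\tau .
\end{equation}
For any fixed $C_2$, this proves the angle bound when $n\le C_2p$. From now on $n>C_2p$ with $C_2\ge4$, so that $\tau=C_1/\beta$.

\medskip\noindent\emph{Step 2: the likelihood on the tangent space.}
Let $T$ be the linear space of all tensors
\[
\mathcal G\times\{\mM_1,\ldots,\mM_K\}+\sum_k\tC\times\{\mM_1,\ldots,\mM_{k-1},\mW_k,\mM_{k+1},\ldots,\mM_K\}.
\]
It contains $\tB^*$, lies in $\tP(2r)$, and has dimension $q\le\nu\le Cp$. Let $T_1$ be its unit ball for $|\cdot|_*$. By \eqref{curv}, used with band width $1/\beta$, there is $c_*>0$ such that $\rho(\Delta)\ge2c_*n|\Delta|_*^2$ on $T_1$. We claim that
\begin{equation}\label{tangent}
F(\Delta)\le Cp-c_*n|\Delta|_*^2\quad\text{for all }\Delta\in T_1 .
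\end{equation}
The proof compares a supremum with an integral by shrinking a convex body, as in Blum and Kalai (1999).

Let $T_0\subset T$ be the centered ball of radius $\sqrt{p/n}\le1/2$, and let $\mu$ be Lebesgue measure on $T$ with $\mu(T_0)=1$. Take $\Delta=a'\tB^*+s'\tD'\in T_0$ and $t\in[0,1]$. Since $|a'|,s'\le1/2$,
\[
1+|\theta_\omega|\le2(1+|\theta_\omega+t\Delta_\omega|)(1+|\tD'_\omega|),\qquad
|\Delta_\omega|\le|\Delta|_*(1+|\theta_\omega|)(1+|\tD'_\omega|).
\]
Also $b''(\theta)\le C(1+|\theta|)^{-4}$. By Taylor's formula, each summand of $\KL(\Delta)$ is at most $C|\Delta|_*^2(1+|\tD'_\omega|)^6(1+|\theta_\omega|)^{-2}$. Proposition~\ref{prop:mass} gives $\E\,\KL(\Delta)\le Cp$. The linear function $Z$ integrates to zero over $T_0$, so Markov's inequality gives
\[
\int_{T_0}F\,d\mu=-\int_{T_0}\KL\,d\mu\ge-Cp .
\]

Now put $J=\int_{T_1}\exp\{F(\Delta)/2+c_*n|\Delta|_*^2\}\,d\mu$. By \eqref{ident}, on the event where the curvature bound holds,
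\[
\E[J\mid\mX]\le\int_Te^{-c_*n|\Delta|_*^2}d\mu=(q/2)!\,(c_*p)^{-q/2}\le e^{Cp}.
\]
So $\log J\le Cp$, again by Markov's inequality. For any $\Delta\in T_1$, the set $(\Delta+T_0)/2$ lies in $T_1$ and has measure $2^{-q}$. Jensen's inequality, the concavity of $F$ and the symmetry of $T_0$ give
\begin{align*}
\log J&\ge-q\log2+\frac14\int_{T_0}\big\{F(\Delta)+F(V)+c_*n|\Delta+V|_*^2\big\}\,d\mu(V)\\
&\ge\frac14\big\{F(\Delta)+c_*n|\Delta|_*^2\big\}-Cp .
\end{align*}
This proves \eqref{tangent}.

\medskip\noindent\emph{Step 3: reduction to the tangent space.}
Let $\tB'=\hat\tB/(1+a)$ and $z=\|\tB'-\tB^*\|_F=s/(1+a)$. By \eqref{first}, $z\le C_1$, which is at most $\lambda/2$ for large $\beta_0$. By \eqref{angle}, $\Span(\hat\mM_k)$ has a basis $\mM_k+\mW_k$ with $\mM_k^T\mW_k=0$ and $\|\mW_k\|\le2z/\lambda$. Thus
\[
\tB'=\tC'\times\{\mM_1+\mW_1,\ldots,\mM_K+\mW_K\},\qquad \tC'=\tB'\times\{\mM_1^T,\ldots,\mM_K^T\},
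\]
and $\|\tC'-\tC\|_F\le z$. Expand this product in $\tC'-\tC$ and the $\mW_k$. The first-order terms lie in $T$. The higher-order terms sum to an element of $\tP(2r)$ with norm at most $C(z^2/\lambda+\beta z^2/\lambda^2)\le Cz/\beta$. Since $\hat\Delta=a\tB^*+(1+a)(\tB'-\tB^*)$, the tensor $\hat\Delta$ is an element of $T$ plus an element of $\tP(2r)$ with norm at most $Cs/\beta$.

Let $u=|\hat\Delta|_*\wedge1$, and rescale $\hat\Delta$ to a tensor $\Delta$ with $|\Delta|_*=u$. Then
\[
F(\Delta)\ge-1,\qquad\Delta=\Delta_T+\tR,\qquad\Delta_T\in T,\quad\tR\in\tP(2r),\quad\|\tR\|_F\le Cu/\beta .
\]
For large $\beta_0$ we have $u/2\le|\Delta_T|_*\le2$. By concavity, \eqref{l1l2}, \eqref{score} and $b''\le1/4$,
\[
F(\Delta_T/2)\ge\tfrac12F(\Delta)+\tfrac12F(-\tR)\ge-Cp-CN\|\tR\|_F^2\ge-Cp-Cnu^2/\beta .
\]
By \eqref{tangent}, the left side is at most $Cp-c_*nu^2/16$. None of these constants depends on $\beta_0$ or $C_2$. Choosing $\beta_0$ large gives $u^2\le Cp/n$, and choosing $C_2$ large makes this at most $1/4$. Hence
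\[
a^2+s^2\le Cp\beta/N,\qquad|a|\le1/2 .
\]
Now \eqref{ang2} gives $\sin^2\Theta\le Cp/(\beta N)$. Also $\|\hat\Delta\|_F^2=a^2\beta^2+s^2\le Cp\beta^3/N$.

\subsubsection*{Reducible cores}

Write $\tB^*=\beta\,\tA\otimes\tA_2\otimes\tA_3\otimes\cdots$ with irreducible unit-norm factors, where $\tA$ has order $m=m_k<K$ and contains mode $k$. The mode-$k$ unfolding of $\tA$ has $r$-th singular value at least $1/\kappa$.

An index $j\in[d]^{K-m}$ of the other modes defines a slice of the data. Its true coefficient is $\beta_j\tA$, where $\beta_j=\beta(\tA_2\otimes\tA_3\otimes\cdots)_j$. Its fitted coefficient $\hat\tB^{(j)}$ is the contraction of $\hat\tB$ with the feature vectors indexed by $j$. This tensor lies in $\tP(r)$, and its mode-$k$ fibers lie in $\Span(\hat\mM_k)$. Write
\[
\hat\tB^{(j)}=(1+a)\beta_j\tA+s\tD,
\]
with $s\ge0$ and $\tD$ of unit norm and orthogonal to $\tA$. By Proposition~\ref{prop:lr}, every nonempty set $\mathcal J$ of slices contains one that contributes at most $Cp\log N/|\mathcal J|$ to $\rho(\hat\Delta)$. Let $c_3$ be a small constant.

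\medskip\noindent[Case 1] Suppose $\beta\le c_3N/(p\log N)$. Put $\tau=\max(1/\beta,C_0p/d^m)$. Then $1/(\beta\tau)$ either equals one or lies in $[C_0^Kd^{m-K},1]$. So we can choose band widths $\tau_l$ for the factors $\tA_l$, $l\ge2$, that are admissible in Proposition~\ref{prop:band}(a) and have product $1/(\beta\tau)$. Let $\mathcal J$ be the product of these bands. Then
\[
|\mathcal J|\ge cd^{K-m}/(\beta\tau),\qquad 2^{-K}\le\beta_j\tau\le1\quad\text{for }j\in\mathcal J .
\]
For the slice with the least contribution, \eqref{curv} gives $(a^2+s^2)\wedge1\le C\beta p\log N/N\le1/4$. By \eqref{angle},
\[
\sin^2\Theta(\mM_k,\hat\mM_k)\le\frac{\kappa^2s^2}{(1+a)^2\beta_j^2}\le C\tau^2\frac{\beta p\log N}N\le CR_m(\beta)\log N .
\]

\noindent[Case 2] Suppose $\beta>c_3N/(p\log N)$. Put $\tau=C_0p/d^m$ and $\tau_l=1$ for $l\ge2$, so that $|\mathcal J|\ge cd^{K-m}\ge cd$. On $S_\tau\times\mathcal J$ the true predictor is at least $2^{-K}\beta\tau\ge cd/\log N\ge1$, since $d$ is large. Each such entry with a nonpositive fitted predictor contributes at least a fixed positive amount to $\rho(\hat\Delta)$. Some slice therefore has at most $Cp\log N/d<c_0d^m\tau$ such entries. By \eqref{sign} and \eqref{angle}, $\sin^2\Theta\le\kappa^2\tau^2\le CR_m(\beta)\log N$. \qed

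\subsection{Proof of Theorem~\ref{thm:low}}

Take $k=1$ and $m=m_1$. Fix orthonormal vectors $u_1,\ldots,u_r\in\R^p$. By the Gilbert--Varshamov bound, their orthogonal complement contains a set $\Sigma$ of unit vectors with pairwise distances at least one and $\log|\Sigma|\ge(p-r)/8\ge cp$. For $\epsilon\le1/2$ and $\sigma\in\Sigma$, put
\[
\mM_\sigma=\big[\sqrt{1-\epsilon^2}\,u_1+\epsilon\sigma,\ u_2,\ldots,u_r\big].
\]
These matrices have pairwise squared angle distances at least $\epsilon^2/2$. Let $\sigma$ be uniform on $\Sigma$. By Fano's inequality, if $I=I(\sigma;\tY\mid\mX)\le\frac18\log|\Sigma|$, then every estimator has squared error at least $\epsilon^2/8$ with probability at least $1/4$. We bound $I$ in two ways. For a given entry, let $W$ be the norm of the mode-1 gradient of $\tB^*/\beta$ there. It does not depend on $\sigma$, and $\E W^2=1$.

\medskip\noindent\emph{First bound.}
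This calculation follows Hsu and Mazumdar (2024). Given the other modes, the predictors of an entry under two hypotheses are $\theta=\langle x_1,h\rangle$ and $\theta'=\langle x_1,h'\rangle$, where $\|h\|=\|h'\|=\beta W$ and $\|h-h'\|\le2\epsilon\beta W$. Since $\E b(\theta)=\E b(\theta')$, Gaussian integration by parts shows that the mean divergence of the entry is
\[
\E[b'(\theta)(\theta-\theta')]=\tfrac12\|h-h'\|^2\,\E b''(\theta)\le2\epsilon^2\min(\beta^2W^2,\beta W).
\]
Thus $I\le2N\epsilon^2(\beta\wedge\beta^2)$, and we may take
\begin{equation}\label{eps1}
\epsilon^2=c\min\Big\{1,\frac p{N(\beta\wedge\beta^2)}\Big\}.
\end{equation}

\noindent\emph{Second bound.}
Group the responses by the index $i\in[d]^m$ of the irreducible factor that contains mode 1. The groups $Y_i$ are independent given $(\sigma,\mX)$, so $I\le\sum_iI(\sigma;Y_i\mid\mX)$.

Fix $i$. The $d^{K-m}$ predictors of the group are $\beta w_jt$, where $t=\langle x_1,\mM_\sigma v\rangle$ and $x_1$ is the mode-1 feature vector of the group. The vector $v\in\R^r$ and the numbers $w_j$ depend only on the other modes, and $W=|w_j|\|v\|$. We have
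\[
t=t_0+\epsilon v_1\zeta,\qquad t_0=(\|v\|^2-\epsilon^2v_1^2)^{1/2}\gamma,\qquad\zeta=\langle x_1,\sigma\rangle .
\]
Here $\gamma$ and $\zeta$ are independent standard Gaussians, independent of $(v,w)$. Both $\gamma$ and $t_0$ are functions of $\mX$.

For $\tau\in[\epsilon,1/2]$, let $E$ be the indicator of $|\gamma|\le\tau(1+4|\zeta|)$. Then $\P(E=1\mid\gamma)\le Ce^{-c\gamma^2/\tau^2}$. The entropy of a Bernoulli$(\pi)$ variable is at most $2\sqrt\pi$. Therefore
\[
\P(E=1)\le C\tau,\qquad H(E\mid\mX)\le H(E\mid\gamma)\le C\tau .
\]
We use $I(\sigma;Y_i\mid\mX)\le H(E\mid\mX)+I(\sigma;Y_i\mid\mX,E)$ and treat the two values of $E$ separately.

Represent the responses as indicators of $\beta w_jt>\xi_j$, with independent logistic variables $\xi_j$. Given $\mX$ and $\xi$, the vector $Y_i$ takes at most $1+d^{K-m}$ values as $t$ varies. Since $\xi$ is independent of $(\sigma,\mX,E)$, the event $E=1$ contributes at most $C\tau\log(1+d^{K-m})$.

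On $E=0$, we bound the information by the mean divergence from the law with $t$ replaced by $t_0$. There $|t-t_0|\le\|v\||\gamma|/4\le|t_0|/2$. Put $\bar\beta=\beta\wedge N$. Since $b''(\theta)\le e^{-|\theta|}$, the divergence of one entry is at most
\[
(\epsilon\beta W\zeta)^2e^{-\beta W|\gamma|/4}\le C(\epsilon\zeta/\gamma)^2(\bar\beta W|\gamma|)^{-u}\qquad\text{for any }u\in(0,1].
\]
If $m=K$, take $u=1$. Then $\E W^{-1}\le C$ by Lemma~\ref{lem:inv} below. If $m<K$, take $u=1-1/\log N$. Contracting one mode of a tensor of side $r$ with a Gaussian vector multiplies its norm by at least $r^{-1/2}|g|$, where $g$ is conditionally standard Gaussian. Hence $\E W^{-u}\le(C\,\E|g|^{-u})^{K-1}\le C(\log N)^{K-1}$.

In both cases $\bar\beta^{-u}\le e/\bar\beta$ and $\E[|\gamma|^{-2-u};|\gamma|>\tau]\le C\tau^{-2}$. With $\Lambda_0=1$ for $m=K$ and $\Lambda_0=(\log N)^{K-1}$ otherwise, we obtain
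\[
I\le Cd^m\tau\log(1+d^{K-m})+\frac{CN\Lambda_0\epsilon^2}{\bar\beta\tau^2}.
\]
Since $1\wedge(\beta p/N)\le\bar\beta p/N$, we may take
\begin{equation}\label{eps2}
\tau=\frac{cp}{d^m\log(1+d^{K-m})},\qquad\epsilon^2=\frac{c\tau^2}{\Lambda_0}\Big(1\wedge\frac{\beta p}N\Big).
\end{equation}
The larger of the choices \eqref{eps1} and \eqref{eps2} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:poi}}

Put $A=\sqrt{2\log d}$ and $A'=\sqrt{2\log(d/p)}$. Both tend to infinity. Since $K\ge3$, we have $d^C=e^{o(\Gamma)}$ for every constant $C$. All events below have probability tending to one, and we assume $\|\mX_k\|\le3\sqrt d$ throughout. Let $\eta>0$ be small in terms of $\epsilon$ and $K$.

\medskip\noindent\emph{Part (a).}
The core $\tC$ of $\tB^*$ has spectral norm $\|\tC_0\|_{\rm sp}+o(1)$, and $\lambda$ is bounded away from zero. Let unit vectors $u_1,\ldots,u_K$ attain this spectral norm, and put $g_{k,i}=\mM_k^Tx_{k,i}$.

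The probability that $g_{k,i}$ lies within distance one of $(1-\eta)A'u_k$ is at least $c\exp\{-((1-\eta)A'+1)^2/2\}$, which is of larger order than $p/d$. So we can select a set $I_k$ of $p$ such rows. In the same way we select a set $J_k$ of $r$ rows with $g_{k,i}$ within distance one of $(1-\eta)Au_k$. Both selections use only the $g_{k,i}$. By multilinearity,
\begin{equation}\label{large}
\theta_\omega\ge(1-\epsilon/2)\Gamma\quad\text{whenever }i_k\in I_k\text{ for some $k$, and }i_l\in J_l\text{ for all }l\ne k .
\end{equation}

Let $\mH_k\in\R^{r\times p}$ and $\mX_k[I_k]\in\R^{p\times p}$ consist of the rows of $\mX_k$ in $J_k$ and $I_k$. We claim that
\begin{equation}\label{sv}
\sigma_{\min}(\mH_k\mM_k)\ge d^{-C},\qquad\sigma_{\min}(\mX_k[I_k])\ge d^{-C}.
\end{equation}
By (F5) and a union bound, any $r$ of the vectors $g_{k,i}$ form a matrix with least singular value at least $d^{-r-1}$. This gives the first claim, and the same bound for $\mX_k[I_k]\mM_k$. Complete $\mM_k$ to an orthonormal basis. The other $p-r$ columns of $\mX_k[I_k]$ in this basis are standard Gaussian and independent of the $g_{k,i}$. Projected off the span of the first $r$ columns, they form a square Gaussian matrix, whose least singular value is at least $1/d$ by (F5). Inverting the resulting block triangular matrix gives the second claim.

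In the Poisson model, $\rho_\omega=\frac12e^{\theta_\omega}(e^{\hat\Delta_\omega/2}-1)^2$. Put $\xi=e^{-(1-\epsilon/2)\Gamma/2}$. Proposition~\ref{prop:lr} with $t=\log d$ gives $|\hat\Delta_\omega|\le d^C\xi$ at all entries in \eqref{large}. By \eqref{sv}, for each $k$,
\begin{equation}\label{cross}
\|\hat\Delta\times_{l\ne k}\mH_l\|_F\le d^C\xi .
\end{equation}
The mode-$k$ unfolding of $\tB^*\times_{l\ne k}\mH_l$ has $r$-th singular value at least $d^{-C}$. So \eqref{angle} gives $\sin\Theta(\mM_k,\hat\mM_k)\le d^C\xi$.

It follows that $\sigma_{\min}(\mH_k\hat\mM_k)\ge d^{-C}$. Let $\tilde\tB$ be the projection of $\tB^*$ onto $\bigotimes_k\Span(\hat\mM_k)$, so that $\|\tilde\tB-\tB^*\|_F\le d^C\xi$. The tensor $\hat\tB-\tilde\tB$ lies in this product space. By \eqref{cross},
\[
\|\hat\tB-\tilde\tB\|_F\le d^C\|(\hat\tB-\tilde\tB)\times\{\mH_1,\ldots,\mH_K\}\|_F\le d^{C}\xi .
\]
Both losses are thus at most $d^C\xi^2\le e^{-(1-\epsilon)\Gamma}$.

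\medskip\noindent\emph{Part (b).}
Take $k=1$, and let $\mM_l$ and $g_{l,i}$ now refer to $\tB_0$. Let $h$ be uniform on the ball of radius $d^{-2}$ in $\Span(\mM_1)^\perp$, and put
\[
\tB^h=\tC_0\times\{\mM_1+he_1^T,\mM_2,\ldots,\mM_K\}\in\mathcal N .
\]
For $\|h\|,\|h'\|\le2d^{-2}$, the Frobenius distance and the mode-1 angle distance between $\tB^h$ and $\tB^{h'}$ are both at least $c\|h-h'\|$.

The set $I=\{i:\|g_{1,i}\|>(1+\eta)A'\}$ has expected size $o(p)$. We condition on features for which $|I|<p-r$ and $\max_{l,i}\|g_{l,i}\|\le(1+\eta)A$. There is then a unit vector $v\perp\Span(\mM_1)$ that is orthogonal to $x_{1,i}$ for all $i\in I$.

Let $s=de^{-(1+\epsilon)\Gamma/2}$. Replacing $h$ by $h+sv$ does not change the predictors with $i_1\in I$. The other predictors are at most $(1+\epsilon/2)\Gamma$ under both parameters, and they change by at most $d^Cs$. The divergence between the two laws of $\tY$ is therefore at most $d^Cs^2e^{(1+\epsilon/2)\Gamma}=o(1)$.

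No estimate is within distance $cs/3$ of both parameters. Hence the probabilities of an error at most $cs/3$, at $h$ and at $h+sv$, sum to at most $1+o(1)$. The total variation distance between the laws of $h$ and $h+sv$ is at most $psd^2=o(1)$. Averaging over $h$ and then over the features shows that the error exceeds $cs/3$ with probability at least $1/2-o(1)$. Finally, $(cs/3)^2\ge e^{-(1+\epsilon)\Gamma}$ for large $d$. \qed

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Proposition~\ref{prop:lr}]
By \eqref{ident}, $\rho(\hat\Delta)\le\sup_{\tP(2r)}F+1/2$, so it suffices to bound this supremum. Write $y_\omega=Q_\omega(\xi_\omega)$, where $Q_\omega$ is the quantile function and the $\xi_\omega$ are independent and uniform on $(0,1)$. Put
\[
h_\omega(z,u)=\exp\big\{\tfrac12[zQ_\omega(u)-b(\theta_\omega+z)+b(\theta_\omega)]\big\}.
\]
Then $e^{F(\Delta)/2}=\prod_\omega h_\omega(\Delta_\omega,\xi_\omega)$ and $\int_0^1h_\omega(z,u)^2du=1$. The function $h_\omega$ is log-concave in $z$. In $u$ it is nondecreasing if $z\ge0$ and nonincreasing if $z<0$. Consequently $h_\omega(z,u)\le(u\wedge(1-u))^{-1/2}$.

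Define $\bar h_\omega\ge h_\omega$ as follows. If $u\wedge(1-u)\le N^{-2}$, set $\bar h_\omega(z,u)=(u\wedge(1-u))^{-1/2}$. Otherwise round $u$ to a multiple of $N^{-2}$, upward if $z\ge0$ and downward if $z<0$. Evaluate $h_\omega$ there, and round the value up to a multiple of $1/N$. By monotonicity, the value at the rounded point is at most the average of $h_\omega$ over the next grid interval in the direction of rounding. Therefore
\[
\int_0^1\bar h_\omega(z,u)\,du\le\int_0^1h_\omega(z,u)\,du+\frac1N+\frac4N\le1+\frac5N .
\]

At interior grid points $h_\omega\le N$. So the function $\bar h_\omega(z,\cdot)$ is determined by the sign of $z$ and by which of the intervals $\{z:h_\omega(z,i/N^2)>j/N\}$ contain $z$, for $0<i<N^2$ and $0<j\le N^2$. It is thus determined by comparing $z$ with at most $3N^4$ nonrandom numbers.

For $\Delta\in\tP(2r)$, each $\Delta_\omega$ is a polynomial of degree $K+1$ in at most $2^K\nu$ parameters. By (F1), there are at most $N^{C\nu}$ distinct families $(\bar h_\omega(\Delta_\omega,\cdot))_\omega$. Hence
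\[
\E\sup_{\Delta\in\tP(2r)}e^{F(\Delta)/2}\le N^{C\nu}(1+5/N)^N\le e^5N^{C\nu},
\]
and Markov's inequality completes the proof.
\end{proof}

The next lemma shows that the gradient of an irreducible form is rarely small. Its proof uses the fact that a generic contraction preserves irreducibility, which is related to a lemma of Popescu and Rohrlich (1992) on entangled states. Bath, Musta\c t\u a and Walther (2024) prove a related qualitative statement about the singularities of irreducible square-free polynomials. We use neither result.

\begin{lem}[Inverse moment of the gradient]\label{lem:inv}
For every $a>0$ there are $\eta>0$ and $C$, depending on $a,K,r$, such that every irreducible unit-norm $\tA\in\tP(r)$ of order $j\le K$ satisfies
\[
\E\|\nabla_k\tA(x)\|^{-1-\eta}\le C\chi(\tA)^{-a}\quad\text{for all }k\le j .
\]
\end{lem}

\begin{proof}
By rotation invariance, take $p=r$ and $k=1$. Since $\chi\le1$, the bound for one $\eta$ implies it for smaller ones. We use induction on $j$, and the case $j=1$ is trivial. For $j\ge2$, let $\tA'=\tA\times_jx_j^T$.

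The singular value decomposition of $\Unf_j(\tA)$ gives $\|\tA'\|_F\ge\max(r^{-1/2}|g_1|,\chi(\tA)|g_2|)$ for independent standard Gaussians $g_1,g_2$. Hence, for $0<\epsilon<1/6$,
\begin{equation}\label{inv1}
\E\|\tA'\|_F^{-1-3\epsilon}\le C\,\E|g_1|^{-(1-3\epsilon)}\,\E(\chi(\tA)|g_2|)^{-6\epsilon}\le C_\epsilon\,\chi(\tA)^{-6\epsilon}.
\end{equation}

We next show that, for some $M=M(K,r)$,
\begin{equation}\label{inv2}
\E\chi(\tA')^{-1/8}\le C\chi(\tA)^{-M}.
\end{equation}
This is trivial for $j=2$. For $j\ge3$, split the first $j-1$ modes into nonempty sets $I$ and $I'$. Let $P_I(x_j)$ be the sum of the squared $2\times2$ minors of $\Unf_I(\tA')$, a polynomial of degree four.

If $\E P_I=0$, the matrices $\Unf_I(\tA')$ form a linear space of matrices of rank at most one. The members of such a space share a left factor or share a right factor, since otherwise the sum of two of them has rank two. Then $\Unf_I(\tA)$ or $\Unf_{I'}(\tA)$ has rank one, and $\chi(\tA)=0$. Both $\E P_I$ and $\chi$ are continuous semialgebraic functions of $\tA$ on the unit sphere. \L ojasiewicz's inequality states that if one such function vanishes only where a second does, then it dominates a constant times a power of the second (Bochnak, Coste and Roy, 1998, Corollary 2.6.7). So $\E P_I\ge c\chi(\tA)^M$.

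Moreover, $P_I\le C\sigma_2(\Unf_I(\tA'))^2\|\tA'\|_F^2$ and $\|\tA'\|_F\le\|x_j\|$. Therefore
\[
\chi(\tA')^{-1/8}\le C\|x_j\|^{1/4}\sum_IP_I^{-1/16}.
\]
By (F3), $\E P_I^{-1/8}\le C(\E P_I)^{-1/8}$, and the Cauchy--Schwarz inequality gives \eqref{inv2}.

Now apply the induction hypothesis to $\tA'/\|\tA'\|_F$, with $a'=\epsilon/(8(1+\epsilon))$ and $\eta\le\epsilon$. Note that $(1+\eta)(1+\epsilon)\le1+3\epsilon$. H\"older's inequality with exponents $1+\epsilon$ and $(1+\epsilon)/\epsilon$, together with \eqref{inv1} and \eqref{inv2}, gives
\[
\E\|\nabla_1\tA(x)\|^{-1-\eta}\le C\,\E\big[\|\tA'\|_F^{-1-\eta}\chi(\tA')^{-a'}\big]\le C\chi(\tA)^{-(6+M)\epsilon}.
\]
Choose $\epsilon\le a/(6+M)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Condition on $x_2,\ldots,x_m$, and let $v=\nabla_1\tA(x)$ and $u=\nabla_1\tD(x)$. Then $\tA(x)=\|v\|g_1$ and $|\tD(x)|\le\|u\|(|g_1|+|g_2|)$ for independent standard Gaussians $g_1,g_2$. So the conditional expectation is at most $C(1+\|u\|)^6/(\beta\|v\|)$. Apply H\"older's inequality, Lemma~\ref{lem:inv} and (F3).
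\end{proof}

\begin{lem}[Sampling a thin set on a grid]\label{lem:grid}
Let $G\subset(\R^p)^m$. Suppose that every section of $G$ obtained by fixing all but one of the $m$ vectors has Gaussian measure at most $q$. Let $\mathcal S$ be a class of subsets of $G$ with VC dimension at most $V$, where $V\ge1$. Under B1$'$, with $x_\omega=(x_{1,i_1},\ldots,x_{m,i_m})$,
\[
\E\sup_{S\in\mathcal S}\Big|\frac{|\{\omega\in[d]^m:x_\omega\in S\}|}{d^m}-\P(x\in S)\Big|\le C_m\sqrt{V\Big(\frac{q^2}d+\frac q{d^m}\Big)} .
\]
\end{lem}

\begin{proof}
Replace the Gaussian measure by the empirical measure of the rows, one mode at a time. At step $k$, condition on the earlier modes. Let $\pi$ be the product of their empirical measures with the Gaussian measures of the later modes. The increment at this step is a centered average, over the rows of $\mX_k$, of the functions $h_S(z)=\pi(S_z)$, where $S_z$ is the section at $x_k=z$. These functions have envelope $H=h_G$.

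For any finitely supported probability measure $Q$,
\[
\int(h_S-h_{S'})^2dQ\le\int H(z)\,\pi((S\triangle S')_z)\,Q(dz)=\|H\|_{L_2(Q)}^2\,\tilde Q(S\triangle S'),
\]
where $\tilde Q$ is the probability measure on $G$ proportional to $H(z)Q(dz)\otimes\pi$. By (F2), the expected supremum of the increment is at most $C(V\E H^2/d)^{1/2}$.

For $k<m$, integrating over the last mode gives $H\le q$. For $k=m$, $H$ is an average of $d^{m-1}$ indicators, each with mean at most $q$. Given two distinct indicators, one of them involves a feature vector that the other does not. Integrating over that vector first shows that their product has mean at most $q^2$. So $\E H^2\le q^2+q/d^{m-1}$. Sum over $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Let $\tD$ be as in (b), and put $v=\nabla_1\tA(x)$, $u=\nabla_1\tD(x)$ and $P=\|u\|^2\|v\|^2-\langle u,v\rangle^2$. We first show that $\E P\ge c$.

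If $\E P=0$, then $u_iv_j=u_jv_i$ identically, so $u_i\tA(x)=v_i\tD(x)$ as polynomials. The irreducible polynomial $\tA(x)$ involves $x_1$, so it cannot divide a nonzero $v_i$. It therefore divides $\tD(x)$, which contradicts orthogonality. By rotation invariance we may take $\tA$ and $\tD$ to have side $3r$. The admissible pairs then form a compact set, on which $\E P$ is continuous and positive. This proves $\E P\ge c$.

By (F3) and Markov's inequality, with probability at least $1/2$ we have $P\ge c$ and $\|u\|,\|v\|\le3$. On this event, $(\tA(x),\tD(x))$ is conditionally a centered Gaussian pair whose covariance has eigenvalues in $[c,18]$. Its density is bounded below on $[0,1]\times[1,2]$. Hence
\begin{equation}\label{pop}
\P(\tau/2\le\tA(x)\le\tau,\ \tD(x)\ge1)\ge c\tau .
\end{equation}

We now discard points with a small gradient. For each $k$ and $z>0$, Lemma~\ref{lem:inv} gives
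\[
\P(|\tA(x)|\le\tau,\ \|\nabla_k\tA(x)\|<z)\le\tau\,\E\big[\|\nabla_k\tA(x)\|^{-1};\|\nabla_k\tA(x)\|<z\big]\le C\tau z^\eta .
\]
Fix a small constant $z$, and let
\[
G=\{|\tA(x)|\le\tau,\ \min_k\|\nabla_k\tA(x)\|\ge z\},\qquad S_{\tD}=G\cap\{\tA(x)\ge\tau/2,\ \tD(x)\ge1\}.
\]
By \eqref{pop}, every $S_\tD$ has probability at least $c\tau$. Every section of $G$ has measure at most $\tau/z$, because $\nabla_k\tA$ does not depend on $x_k$. By (F1), the sets $S_\tD$ have VC dimension at most $Cp$. Lemma~\ref{lem:grid} bounds their expected uniform deviation by
\[
C\tau\Big(\frac pd+\frac p{\tau d^m}\Big)^{1/2}\le\frac{C\tau}{\sqrt{C_0}} .
\]
For large $C_0$, Markov's inequality proves (b). For (a), apply the same argument to a single set $S_\tD$, with $V=1$.
\end{proof}

\section{Discussion and future work}\label{sec:disc}

With Gaussian features, the rank constraint alone makes maximum likelihood accurate, and the optimal accuracy depends on more than a count of parameters. For binary data it depends on the entries near the decision boundary, and hence on the factorization of the core. For count data it depends on a small set of entries with very large means.

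Several questions remain. For reducible cores, our upper and lower bounds differ by a power of $\log N$. The Frobenius bound in Theorem~\ref{thm:up} is polynomial in $\beta$, but we do not claim that it is optimal; for independent covariates, Chen and Mazumdar (2026) show that the norm can be estimated more accurately than the corresponding bound suggests. Theorems~\ref{thm:up}--\ref{thm:poi} treat the rank as fixed, and we have not optimized the dependence on $\delta$. For Poisson matrices, polynomial factors in $d$ are no longer negligible, and Theorem~\ref{thm:gen} gives only an upper bound.

Our conditions require informative features on every mode. Identity feature matrices do not satisfy B1 with fixed constants, and there the constrained result of Hu, Lee and Wang (2019) is not superseded. Finally, like \eqref{old}, our guarantees concern points of high likelihood. We leave open whether such points can be found in polynomial time throughout the regimes of \eqref{rate}.

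\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Bath, D., Musta\c t\u a, M. and Walther, U. (2024). Singularities of square-free polynomials. arXiv preprint.

Berthet, Q. and Baldin, N. (2020). Statistical and computational rates in graph logistic regression. \emph{AISTATS}.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning} 35.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Cai, J.-F., Li, J. and Xia, D. (2023). Generalized low-rank plus sparse tensor estimation by fast Riemannian optimization. \emph{J. Amer. Statist. Assoc.} 118.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.

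Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, J., Ding, L., Xia, D. and Yuan, M. (2025). Low-rank tensor estimation from nonlinear observations: a unified framework. arXiv:2510.16965.

Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.

Han, R., Willett, R. and Zhang, A. R. (2022). An optimal statistical and computational framework for generalized tensor estimation. \emph{Ann. Statist.} 50.

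Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. \emph{COLT}. arXiv:2307.04191.

Hu, J., Lee, C. and Wang, M. (2019). Supervised tensor decomposition with features on multiple modes. arXiv:1910.09499.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41.

Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. \emph{Sankhy\=a A}.

Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

Popescu, S. and Rohrlich, D. (1992). Generic quantum nonlocality. \emph{Phys. Lett. A} 166.

Rauhut, H., Schneider, R. and Stojanac, \v Z. (2017). Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra Appl.} 523.

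Rudelson, M. and Vershynin, R. (2010). Non-asymptotic theory of random matrices: extreme singular values. \emph{Proc. International Congress of Mathematicians}.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, M. and Li, L. (2020). Learning from binary multiway data: probabilistic tensor decomposition and its statistical optimality. \emph{J. Mach. Learn. Res.} 21.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.

\endgroup
\end{document}
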